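\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}[thm]

\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ooline}[1]{\overline{\overline{#1}}}

\begin{document}

\title{Feedback Does Not Increase a Positive Capacity of Compound Finite-Field Channels with Additive Noise and Receiver CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compound channel with additive noise over a finite field of $M$ elements is studied. The noise may have any memory, the uncertainty set is arbitrary, and only the receiver knows the state. Codes are deterministic, there is no cost constraint, and the average error probability must vanish uniformly over the states. The capacity without feedback is shown to be either zero or equal to the feedback capacity $\log M-\ooline{H}$, where $\ooline{H}$ is the compound sup-entropy rate of the noise. In fact, if a number of messages that tends to infinity, however slowly, can be sent reliably without feedback, then so can every rate below the feedback capacity. This is Ahlswede's dichotomy in a setting where no short part of the block need be usable on its own.

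A channel with zero capacity and positive feedback capacity exists exactly when $\frac12\log M\le\ooline{H}<\log M$. The theorem of Loyka and Charalambous that feedback is useless therefore needs this exception and, in this model, no other. It is also shown that feeding back the first $k_n$ outputs achieves the feedback capacity whenever $k_n\to\infty$, and that list decoding with list size $L$ achieves it without feedback whenever $\ooline{H}<\frac{L}{L+1}\log M$. Both conditions are sharp.
\end{abstract}

\section{Introduction}

A transmitter often has to choose its code without knowing the statistics of the noise, while the receiver does know them. This situation is modeled by the compound channel with receiver (Rx) channel state information (CSI) \cite{LN}. When the noise is non-stationary or non-ergodic, capacities are expressed through the information spectrum \cite{VH}. A basic question is whether feedback can increase them.

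For a single known additive noise process it cannot \cite{Al}. Compound finite-state channels with feedback were treated in \cite{SP}. For $M$-ary additive noise $\bXi$ with an arbitrary uncertainty set, Loyka and Charalambous \cite{LC} stated that the capacities without and with feedback satisfy
\begin{align}
\label{eq.claim}
C_{NFB}=C_{FB}=\log M-\ooline{H}(\bXi).
\end{align}
Their converse is correct. Their achievability rests on the general formula of \cite{LC0}, which fails for very rich uncertainty sets: the noise may be a random word of the transmitter's own codebook (Example 1 below). This is the symmetrization argument known from arbitrarily varying channels \cite{BBT}\cite{CN}. The question of \cite{LC} thus has to be asked again: which values between zero and the right-hand side of \eqref{eq.claim} can $C_{NFB}$ take?

For memoryless arbitrarily varying channels, Ahlswede \cite{Ah} proved that the deterministic capacity is either zero or equal to the random-code capacity. His proof uses a short header to tell the receiver which of a few codes follows. It needs a part of the block to be a usable channel by itself. This breaks down when the noise is constrained over the whole block, and under state constraints intermediate capacities do occur \cite{CN}. In the present model, a reliable code of length $n$ says nothing about any short part of the block. Universal codes that approach capacity for every additive noise of a given entropy are known with order $\log n$ shared random bits \cite{Ch}\cite{BZ}, but there is no header to carry these bits.

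In this paper, we show that the dichotomy holds nevertheless. We assume a finite-field alphabet (in particular, modulo-$M$ noise with $M$ prime), Rx CSI, no cost constraint, deterministic codes and average error probability. Under these assumptions, \eqref{eq.claim} is true for every uncertainty set with $C_{NFB}>0$. A positive rate is not even needed. Any reliable code with a large constant number of messages can be converted into a code of the same length and nearly optimal rate, which works for every noise that has small enough entropy and for which the first code works well. The conversion uses nothing about the uncertainty set except the entropy bound.

Next, we prove that the feedback capacity in this model is indeed $\log M-\ooline{H}(\bXi)$, and that any number of fed-back symbols tending to infinity achieves it. Finally, we show that list size $L$ replaces feedback when $\ooline{H}(\bXi)<\frac{L}{L+1}\log M$, and that this threshold is exact. Together these results determine all possible pairs $(C_{NFB},C_{FB})$.

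A new codeword is the sum of an old codeword and a point of a random subset of one of many subspaces. The main step, Lemma \ref{lemma.coll}, shows that symmetrization is essentially the only way to confuse such a code: almost all confusions come from parts of the noise that imitate pieces of the codebook. Such noise would already have defeated the old code. Several tools are borrowed. The subspaces and the interpolation argument come from folded Reed--Solomon codes \cite{GR} and their use as condensers \cite{GUV}; kernels of linear condensers were used as channel codes in \cite{Ch}\cite{BZ}. Pruning a short list by passing to a subcode appears in \cite{La}, and the small overlap of shifted subsets is the principle of manipulation detection codes \cite{CDFPW}. Obtaining common randomness from feedback is also a known idea \cite{AC}.

Section II sets up the model. Section III proves the dichotomy. Feedback is treated in Section IV and list decoding in Section V. Section VI gives applications and shows that the results are sharp. The proofs of three lemmas are collected in the Appendix.

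\section{Channel Model}

Let $\FF$ be the field with $M$ elements. The channel is
\begin{align}
\label{eq.model}
y^n=x^n+\xi_s^n,\qquad x^n,y^n,\xi_s^n\in\FF^n,
\end{align}
where the state $s$ belongs to an arbitrary set $\sS$. The noise $\Xi_s^n$ has law $p_s$ and is independent of the message. As in \cite{LC}, the laws at different blocklengths need not be related. The receiver knows $s$, and the transmitter knows only $\sS$.

\textit{Notations}: From now on logarithms are to base $M$, so that $\log M=1$, and the superscript $n$ is usually dropped. The compound sup-entropy rate of \cite{LC} is
\begin{align}
h=\ooline{H}(\bXi)=\inf\Big\{a:\ \lim_{n\to\infty}\sup_s\Pr\{p_s(\Xi_s^n)\le M^{-na}\}=0\Big\}.
\end{align}

A code $\sC$ has $W$ equiprobable messages and a deterministic encoder. With feedback, the $i$-th input is a function of the message $w$ and of $y^{i-1}$. Without feedback, $w$ is mapped to a codeword $x_w$; the codewords need not be distinct. Let $\varepsilon_L(\sC,p)$ be the least average error probability under the noise law $p$ when the decoder may output a list of $L$ messages, and let $\varepsilon=\varepsilon_1$. If $p$ is uniform on a non-empty set $E$, we write $\varepsilon_L(\sC,E)$. Without feedback,
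\begin{align}
\label{eq.flat}
\varepsilon(\sC,E)=1-\frac{|\bigcup_w(E+x_w)|}{W|E|}.
\end{align}
A sequence of codes is \textit{reliable} if $\sup_s\varepsilon(\sC,p_s)\to0$. The capacities $C_{NFB}$ and $C_{FB}$ are the suprema of the rates $R$ for which there are reliable codes, without and with feedback, having $W\ge M^{nR}$ for all large $n$. The list capacity $C_L$ without feedback is defined in the same way from $\varepsilon_L$.

The following lemma recalls the converse of \cite{LC} and reduces achievability to noise that is uniform on a set.

\begin{lemma}
\label{lemma.basic}
(i) $C_{NFB}\le C_{FB}\le1-h$ and $C_L\le 1-h$.

(ii) For every $n$ and $s$ there is a random non-empty set $E\subset\FF^n$ such that $\varepsilon_L(\sC,p_s)=\mathbb{E}\,\varepsilon_L(\sC,E)$ for all codes and all $L$. For each $a>h$, $\Pr\{|E|>M^{na}\}\to0$ uniformly in $s$.
\end{lemma}
\begin{proof}
Let $x(w,y)$ be the input produced by message $w$ when the output is $y$, so that $\Pr\{y|w\}=p_s(y-x(w,y))$.

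(i) The probability that decoding is correct and $p_s(\Xi)\le\theta$ is at most $LM^n\theta/W$. If $W\ge M^{nR}$ and $\theta=M^{-n(1-R+\delta)}$, this gives $\Pr\{p_s(\Xi)\le\theta\}\le\varepsilon_L(\sC,p_s)+LM^{-n\delta}$. Hence $h\le1-R+\delta$ for every achievable $R$ and every $\delta>0$.

(ii) Put $E(\theta)=\{\xi:p_s(\xi)>\theta\}$ and draw $\theta>0$ with the density $|E(\theta)|$, which integrates to one. The best list consists of the $L$ most likely messages, so
\begin{align*}
1-\varepsilon_L(\sC,p_s)=\frac1W\sum_y\int_0^\infty\min\big\{L,\#\{w:y-x(w,y)\in E(\theta)\}\big\}\,d\theta .
\end{align*}
The right-hand side is the mean of $1-\varepsilon_L(\sC,E(\theta))$. If $|E(\theta)|>M^{na}$ then $\theta<M^{-na}$. For $h<a'<a$, the latter event has probability
\begin{align*}
\sum_\xi\min\{p_s(\xi),M^{-na}\}\le\Pr\{p_s(\Xi)\le M^{-na'}\}+M^{-n(a-a')},
\end{align*}
which tends to zero uniformly in $s$.
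\end{proof}

\section{Capacity without Feedback}

Our main result is the following.

\begin{thm}
\label{thm.main}
Consider the channel \eqref{eq.model} with Rx CSI and any uncertainty set. If there are reliable codes without feedback whose number of messages tends to infinity, then
\begin{align}
C_{NFB}=C_{FB}=1-h .
\end{align}
In particular, $C_{NFB}$ is always either $0$ or $1-h$.
\end{thm}

It follows from a statement about a single blocklength, in which the uncertainty set does not appear.

\begin{thm}
\label{thm.boost}
Let $R,a>0$, $R+a<1$ and $0<\epsilon<1$. There are constants $c$ and $n_0$ with the following property. For every code $\sB$ without feedback, of length $n\ge n_0$ and with $m$ messages, there is a code $\sC$ without feedback, of length $n$ and with at least $M^{nR}$ messages, such that
\begin{align}
\label{eq.boost}
\varepsilon(\sC,E)\le\epsilon+c\Big(\sqrt{\varepsilon(\sB,E)}+\frac1m\Big)
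\end{align}
simultaneously for all $E\subset\FF^n$ with $|E|\le M^{na}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $0<R<1-h$ and choose $a$ with $h<a<1-R$. Apply Theorem \ref{thm.boost} to the given codes, which have $m_n\to\infty$ messages and worst-case error $\eta_n\to0$. By Lemma \ref{lemma.basic}(ii) and Jensen's inequality,
\begin{align*}
\sup_s\varepsilon(\sC,p_s)\le\epsilon+c(\sqrt{\eta_n}+1/m_n)+o(1)=\epsilon+o(1).
\end{align*}
Letting $\epsilon$ tend to zero slowly with $n$ shows that $R$ is achievable. The converse is Lemma \ref{lemma.basic}(i).
\end{proof}

\subsection{Ingredients of the Code}

Fix a constant $0<\delta<1$ and integers $t,d,r$ with
\begin{align}
\label{eq.param}
t\ge2,\qquad d\ge t(t+7)/\delta,\qquad d/t\le r<d .
\end{align}
For $n$ divisible by $d$, put
\begin{align}
G=\FF^n,\quad N=M^n,\quad q=N^{1/d},\quad Q=q^r,\quad K=\Big\lfloor\frac{q-1}{r}\Big\rfloor,\quad \tau=\frac{Q}{K^3}.
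\end{align}
All statements below hold for $n$ above a threshold that depends only on the constants. Note that $r\ge10$, $q\le N^\delta$ and $q/d\le K<q$, so $K$ grows exponentially with $n$. A set $S\subset G$ is \textit{small} if $|S|Q\le N^{1-\delta}$. Its intersections with the cosets of a subspace are called \textit{fibers}.

Divisibility by $d$ is no restriction. One can append $i<d$ coordinates, extend any given codewords by zeros, and replace $E$ by $E\times\FF^i$. The extra outputs are uniform and independent of everything else, so deleting the extra coordinates of a code does not change its error probability. After this padding, a bound $|E|\le M^{na}$ still gives $|E|\le N^{a+\delta}$.

\begin{lemma}
\label{lemma.sub}
There are subspaces $V_1,\dots,V_K$ of $G$, each of size $Q$, with the following properties.

(i) If $r\le d/2$, then $V_j\cap V_{j'}=\{0\}$ for $j\ne j'$.

(ii) For each $0<\alpha<1$ there is a constant $F=F(\alpha,d)\ge1$ such that, for every small set $Z$, at most $2\alpha K|Z|$ pairs $(z,j)$ with $z\in Z$ have $|Z\cap(z+V_j)|>F$.

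(iii) If each $U_j$ is a union of cosets of $V_j$ and $|U_j|\le\Delta\le N^{1-\delta}$, then at most $\Delta/K^7$ points belong to $t$ or more of the sets $U_j$.
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

Next we thin out these subspaces. Let $B$ be a set of at most $N$ \textit{labels}, and let $0<\rho<1/2$ be a constant.

\begin{lemma}
\label{lemma.tag}
There are sets $T_{jb}\subset V_j$, $1\le j\le K$, $b\in B$, with the following properties.

(i) $\rho Q/2\le|T_{jb}|\le2\rho Q$. For distinct pairs $(b,g),(b',g')\in B\times G$,
\begin{align*}
|(g+T_{jb})\cap(g'+T_{jb'})|\le2\rho^2Q .
\end{align*}

(ii) Let $\lambda$ be a subset of a coset of $V_j$ with $|\lambda|\ge\tau$. At most $3\rho^{-2}\sqrt{Q/|\lambda|}$ pairs $(b,g)\in B\times G$ satisfy
\begin{align}
\label{eq.aligned}
|\lambda\cap(g+T_{jb})|>2\rho|\lambda| .
\end{align}

(iii) Suppose $r\le d/2$, $j\ne j'$ and $u=n^2$. Take points $z_i,z'_l$ in one coset of $V_j+V_{j'}$ and labels $b_i,b'_l$, where $1\le i,l\le u$. Define $v_{il}\in V_j$ and $v'_{il}\in V_{j'}$ by $z_i+v_{il}=z'_l+v'_{il}$. If the $u^2$ pairs $(b_i,v_{il})$ are distinct, then
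\begin{align*}
\#\{(i,l):v_{il}\in T_{jb_i},\ v'_{il}\in T_{j'b'_l}\}\le\rho\,\#\{(i,l):v'_{il}\in T_{j'b'_l}\}+\rho^2u^2 .
\end{align*}
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

When \eqref{eq.aligned} holds, we say that $\lambda$ is \textit{aligned} with $g+T_{jb}$. We also fix subsets $T'_{jb}\subset T_{jb}$ of common size $J=\lceil\rho Q/2\rceil$.

\subsection{Collisions}

In each of our codes, the receiver sees a point $z+v$ with $v\in T_{jb}$, where $z$ contains the noise. The next definition describes its possible confusions.

\begin{defn}
A configuration is a family of sets $Z^\circ_{jb}\subset Z_{jb}\subset G$ such that $Z=\bigcup_{j,b}Z_{jb}$ is small and
\begin{align}
\label{eq.reg}
\sum_b|Z^\circ_{jb}\cap(g+V_j)|\le F\quad\text{for all } j \text{ and all } g\in G.
\end{align}
A representation of $y\in G$ is a tuple $(j,b,z,v)$ with $z\in Z_{jb}$, $v\in V_j$ and $z+v=y$. It is regular if $z\in Z^\circ_{jb}$, and tagged if $v\in T_{jb}$. The total number of representations is
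\begin{align}
\Omega=Q\sum_{j,b}|Z_{jb}| .
\end{align}
A point is crowded if it lies in at least $t$ of the sets $Z+V_j$. A collision is an ordered pair $(j,b,z,v)$, $(j',b',z',v')$ of distinct regular tagged representations of the same point.
\end{defn}

The following definition lists the pieces of the codebook that a set imitates near one of its points.

\begin{defn}
For $z\in S\subset G$, let $\Lambda(S,z)$ be the set of triples $(j,b,v)$, $v\in V_j$, for which the fiber $S\cap(z+V_j)$ has at least $\rho^8Q$ points and is aligned with $z-v+T_{jb}$. A collision is matched if
\begin{align}
(j',b',v')\in\Lambda(Z_{jb},z)\quad\text{and}\quad(j,b,v)\in\Lambda(Z_{j'b'},z').
\end{align}
\end{defn}

Observe that $\Lambda(S+x,z+x)=\Lambda(S,z)$. There are about $\rho\Omega$ tagged representations. The key lemma says that only a fraction $O(\rho)$ of them take part in unmatched collisions, and that the lists $\Lambda$ have bounded average size.

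\begin{lemma}
\label{lemma.coll}
Every configuration has properties (i)--(iii) below.

(i) At most $\Omega/K^7$ points are crowded. A point has at most $KF$ regular representations, and at most $tF$ if it is not crowded.

(ii) At most $2F\rho^2\Omega$ collisions have $j=j'$.

(iii) If $r\le d/2$, at most $50tF\rho^2\Omega$ collisions are not matched.

Moreover, with $\ell=3t\rho^{-6}$, every small set $S$ and every $S'\subset S$ satisfy
\begin{align}
\label{eq.Lambda}
\sum_{z\in S'}|\Lambda(S,z)|\le\ell\,(|S'|+|S|/K).
\end{align}
\end{lemma}
\begin{proof}
Given in the Appendix.
\end{proof}

\subsection{Proof of Theorem \ref{thm.boost}}

If $R\ge1/2$, then $a<1/2$ and $\sB$ is not needed: the claim is the case $L=1$ of Theorem \ref{thm.list}, which is proved directly from the lemmas. If $m\ge M^{nR}$, take $\sC=\sB$. So let $R<1/2$ and $m<M^{nR}$.

\textit{The code.} Choose $\delta$ with $R+a+4\delta\le1$ and $R+2\delta\le1/2$. Put $t=\lceil1/\delta\rceil$, fix $d$ as in \eqref{eq.param}, and pad the block. Let $r$ be the least integer with $q^rm\ge N^{R+\delta}$. Then $Q\ge N^\delta$ and $Qm\le N^{R+2\delta}$, so $d/t\le r\le d/2$. Only finitely many values of $r$ can occur, so the thresholds on $n$ do not depend on $\sB$. Put
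\begin{align}
\label{eq.consts}
\alpha=\epsilon/6,\qquad F=F(\alpha,d),\qquad\rho=\epsilon/(300tF).
\end{align}
The labels $b$ are the messages of $\sB$, with codewords $x_b$. The messages of $\sC$ are the triples $(j,b,v)$ with $v\in T'_{jb}$, and the codeword of such a triple is
\begin{align}
x_b+v .
\end{align}
There are $KmJ\ge M^{nR}$ messages.

\textit{The decoder.} Fix $E$, and let $\eta=\varepsilon(\sB,E)$. Call a pair $(e,b)$, $e\in E$, \textit{ambiguous} if another pair has the same sum $e+x_b$. By \eqref{eq.flat}, at most $2\eta m|E|$ pairs are ambiguous.

Put $Z_{jb}=E+x_b$. The union $Z$ is small, since $|Z|Q\le N^{a+\delta}N^{R+2\delta}$. Let $Z^\circ_{jb}$ consist of the points $z=e+x_b$ for which $(e,b)$ is not ambiguous and $|Z\cap(z+V_j)|\le F$. For fixed $j$ these sets are disjoint, so \eqref{eq.reg} holds. We obtain a configuration with $\Omega=KQm|E|$. If the output has exactly one regular tagged representation, the decoder returns its triple $(j,b,v)$.

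The pairs (message, noise) are equally likely, and they give distinct tagged representations. Their number is $KmJ|E|\ge\rho\Omega/2$. An error requires the true representation to be irregular or to be the first member of a collision. Since $(j,b,e)$ is uniform, Lemma \ref{lemma.sub}(ii) bounds the probability of irregularity by $2\eta+2\alpha$. If $D$ is the number of matched collisions, Lemma \ref{lemma.coll}(iii) gives
\begin{align}
\label{eq.err}
\varepsilon(\sC,E)\le2\eta+2\alpha+100tF\rho+\frac{2D}{\rho\Omega}.
\end{align}

\textit{Matched collisions.} Writing $z=e+x_b$ and $z'=e'+x_{b'}$, a matched collision satisfies
\begin{align}
\label{eq.matched}
e+x_b+v=e'+x_{b'}+v',\quad(j',b',v')\in\Lambda(E,e),\quad(j,b,v)\in\Lambda(E,e').
\end{align}
Let $E^*$ be the set of points of $E$ that belong to more than $\sqrt\eta\,m$ ambiguous pairs. Then $|E^*|\le2\sqrt\eta\,|E|$.

Suppose $e'\in E^*$. By \eqref{eq.Lambda}, there are at most $\ell(2\sqrt\eta+1/K)|E|$ choices of $(e',j,b,v)$. There are at most $KmQ$ choices of $(j',b',v')$, and then $e$ is determined. This gives at most $\ell(2\sqrt\eta+1/K)\Omega$ collisions.

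Suppose $e'\notin E^*$. There are at most $2\ell|E|$ choices of $(e,j',b',v')$ and $KQ$ choices of $(j,v)$. They fix $g=e+v-x_{b'}-v'$, and \eqref{eq.matched} says that $e'=g+x_b$. Suppose that $b$ completes the collision in this way and that $\tilde b\ne b$ does too. Then $\tilde e=g+x_{\tilde b}$ is in $E$ and
\begin{align*}
e'+x_{\tilde b}=\tilde e+x_b ,
\end{align*}
so $(e',\tilde b)$ is ambiguous. Since $e'\notin E^*$, at most $\sqrt\eta\,m+1$ labels complete the collision. This gives at most $2\ell(\sqrt\eta+1/m)\Omega$ collisions.

Thus $D\le\ell(4\sqrt\eta+2/m+1/K)\Omega$. Substituting this and \eqref{eq.consts} into \eqref{eq.err} proves \eqref{eq.boost} for large $n$, with $c=2+8\ell/\rho$. \qed

\begin{remark}
The proof of Lemma \ref{lemma.basic}(i) treats each state separately, and its bound is linear in the error probability. It therefore also applies to state-dependent and to randomized codes. Under the uniform error criterion, a positive capacity is thus not increased by feedback, common randomness and transmitter CSI together.
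\end{remark}

\section{Capacity with Feedback}

Theorem \ref{thm.main} does not give $C_{FB}$ when $C_{NFB}=0$. The same construction does, and it uses very little feedback.

\begin{thm}
\label{thm.fb}
Let $R,a>0$, $R+a<1$ and $0<\epsilon<1$. There is an integer $k$ such that, for all large $n$, some deterministic code with at least $M^{nR}$ messages uses only the first $k$ outputs as feedback and has $\varepsilon(\sC,E)\le\epsilon$ for all $E$ with $|E|\le M^{na}$.

Consequently, the channel \eqref{eq.model} with Rx CSI has $C_{FB}=1-h$. This capacity is achieved by feeding back the first $k_n$ outputs, for any sequence $k_n\to\infty$.
\end{thm}
\begin{proof}
For $R\ge1/2$, Theorem \ref{thm.list} gives the first claim with $k=0$. Let $R<1/2$. Choose the constants as in the proof of Theorem \ref{thm.boost} with $m=1$, and then choose $k$ with $4\ell M^{-k}\le\epsilon/3$. Let $G$ be the last $n-k$ coordinates, padded, and let $B=\FF^k$. Fix a map $\beta:\{1,\dots,K\}\to\FF^k$ that takes each value at most $2KM^{-k}$ times.

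The messages are the pairs $(j,i)$ with $j\le K$ and $i\le J$; there are at least $M^{nR}$ of them. The encoder first sends $\beta(j)$ and learns the resulting output $\sigma\in\FF^k$. It then sends the $i$-th element of $T'_{j\sigma}$.

Write the noise as $(\zeta,e)\in\FF^k\times G$, so that $\sigma=\beta(j)+\zeta$, and let $E_\zeta=\{e:(\zeta,e)\in E\}$. For each $\sigma$, define a configuration by
\begin{align}
Z_{j\sigma}=E_{\sigma-\beta(j)},\qquad Z^\circ_{j\sigma}=\{z\in Z_{j\sigma}:|Z_{j\sigma}\cap(z+V_j)|\le F\},
\end{align}
with empty sets for all other labels. The union has at most $|E|$ points and is small. Having seen $\sigma$, the decoder looks for a unique regular tagged representation of the remaining output in this configuration.

The numbers $\Omega$ of these configurations add up to $KQ|E|$. The $KJ|E|$ pairs (message, noise) give distinct representations. Lemma \ref{lemma.sub}(ii), applied to each $E_\zeta$, bounds the probability of irregularity by $2\alpha$. Unmatched collisions contribute at most $100tF\rho$, as before.

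A matched collision requires $\Lambda(E_\zeta,e)$ to contain a triple with label $\sigma$. This list depends only on the noise, and its mean size is at most $2\ell$ by \eqref{eq.Lambda}. Given the noise, each value of $\sigma$ has probability at most $2M^{-k}$. Hence
\begin{align}
\varepsilon(\sC,E)\le2\alpha+100tF\rho+4\ell M^{-k}\le\epsilon .
\end{align}
The statements about capacity follow from Lemma \ref{lemma.basic}, letting $\epsilon\to0$ so slowly that $k\le k_n$.
\end{proof}

\begin{remark}
\label{rem.seed}
If $E=\FF^k\times E'$, then $\sigma$ is uniform and independent of the message and of the remaining noise. So the same $M^k$ codes without feedback, indexed by $\sigma$, have mean error at most $\epsilon$ for every $E'$ with $M^k|E'|\le M^{na}$. A constant number of shared random symbols thus suffices for a given error and gap to capacity. The order $\log n$ lower bound of \cite{BZ} concerns a stronger criterion, namely reliability for every message and every noise vector.
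\end{remark}

\begin{remark}
The model of \cite{LC} includes a causal invertible response, $y^n=g_s^n(x^n)+\xi_s^n$. The capacity statements of Theorems \ref{thm.main}, \ref{thm.fb} and \ref{thm.list} carry over when $g_s^n$ is linear. The receiver applies its inverse, which leaves $h$ unchanged. In the last proof, $\sigma$ becomes the image of $\beta(j)+\zeta$ under a permutation known to the receiver, which only relabels the configurations. They also carry over when $g_s^n$ does not depend on $s$, since the transmitter can then invert it. State-dependent nonlinear responses are not covered.
\end{remark}

\section{Impact of List Decoding and the Entropy Threshold}

We now determine for which values of $h$ the zero alternative is impossible. It costs nothing to do this for every list size.

\begin{thm}
\label{thm.list}
Let $L\ge1$, $0<a<L/(L+1)$, $0<R<1-a$ and $\epsilon>0$. For all large $n$, some code without feedback with at least $M^{nR}$ messages has $\varepsilon_L(\sC,E)\le\epsilon$ for all $E$ with $|E|\le M^{na}$.

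Consequently, the channel \eqref{eq.model} with Rx CSI has $C_L=1-h$ whenever $h<L/(L+1)$. For every $h$ with $L/(L+1)\le h<1$, there is such a channel with $C_L=0$.
\end{thm}
\begin{proof}
Put $t=L+1$. We may increase $R$ so that $R\ge1/t$. Choose $\delta$ with $R+a+4\delta\le1$, fix $d$ as in \eqref{eq.param}, and pad the block. Let $r$ be the least integer with $q^r\ge N^{R+\delta}$. Then $d/t\le r<d$, and $E$ is small.

Use a single label $b$. The messages are the pairs $(j,v)$ with $v\in T'_{jb}$, and the codeword is $v$. Let $Z_{jb}=E$, and let $Z^\circ_{jb}$ consist of the points whose fiber along $V_j$ has size at most $F=F(\alpha,d)$. The decoder lists the pairs $(j,v)$ of all regular tagged representations of the output, provided there are at most $L$.

If there are more, then the output is crowded or two of the representations have the same $j$. By Lemma \ref{lemma.coll}(i) and (ii), such outputs have at most $KF\Omega/K^7+tF\cdot2F\rho^2\Omega$ regular representations in total. Therefore
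\begin{align}
\varepsilon_L(\sC,E)\le2\alpha+4tF^2\rho+o(1).
\end{align}
Choosing first $\alpha$ and then $\rho$ proves the first claim. The formula for $C_L$ follows from Lemma \ref{lemma.basic}. The last claim is shown in Example 1.
\end{proof}

\begin{cor}
Over all channels \eqref{eq.model} with Rx CSI, the set of pairs $(C_{NFB},C_{FB})$ is
\begin{align}
\{(x,x):0\le x\le1\}\ \cup\ \{(0,x):0<x\le1/2\}.
\end{align}
\end{cor}
\begin{proof}
Theorems \ref{thm.main}, \ref{thm.fb} and \ref{thm.list} exclude all other pairs. Known i.i.d. noise gives the first set, and Example 1 with $L=1$ gives the second.
\end{proof}

\section{Examples}

The first example shows that the conditions of the theorems cannot be weakened. The other two apply Theorem \ref{thm.main}.

\subsection{Example 1}

Let $L/(L+1)\le h<1$, and let $\sS$ consist of all sequences of noise laws whose $n$-th term is supported on at most $A=\lfloor M^{nh}\rfloor$ points. Its compound sup-entropy rate is $h$. Indeed, $\Pr\{p_s(\Xi)\le M^{-n(h+\delta)}\}\le M^{-n\delta}$ for every state, and laws uniform on $A$ points attain the rate $h$.

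Fix $k\ge0$. We show that codes with $W\to\infty$ messages have worst-case error bounded away from zero, even with list size $L$ and with the first $k$ outputs fed back. The argument is the classical symmetrization \cite{BBT}, in its form for lists \cite{Hu}.

If $W>2LM^n/A$, noise uniform on any $A$ points gives error at least $1/2$. Otherwise $W\le4LM^{n(1-h)}\le4LM^{nh/L}$. Select
\begin{align*}
W_0=\min\{W,\lfloor M^{(nh-k)/L}\rfloor\}
\end{align*}
messages, so that $W_0/W$ is bounded away from zero. Let $x_w$ be the last $n-k$ inputs for message $w$ when the first $k$ outputs are zero. Let the noise be uniform on the first $k$ coordinates and, independently, equal to
\begin{align}
x_{w_1}+\dots+x_{w_L}
\end{align}
on the others, where the $w_i$ are independent and uniform among the selected messages. Its support has at most $M^kW_0^L\le M^{nh}$ points.

With probability $M^{-k}W_0/W$, the first $k$ outputs are zero and the true message $w_0$ is selected. Given this event, the output is a symmetric function of the i.i.d. messages $w_0,\dots,w_L$. They are distinct with probability $1-o(1)$, and then the list misses one of them. By symmetry, the conditional error is at least $(1-o(1))/(L+1)$.

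For $L=1$ and $1/2\le h<1$, this gives
\begin{align}
C_{NFB}=0<1-h=C_{FB}.
\end{align}
Thus Theorem 2 of \cite{LC} and Theorem 1 of \cite{LC0} do not hold for arbitrary uncertainty sets. The example also shows that $k_n\to\infty$ is needed in Theorem \ref{thm.fb}.

Similarly, no fixed number of messages suffices in Theorem \ref{thm.main}. Keep only the laws whose first $k$ noise symbols are zero. Then $M^k$ messages can be sent without error. However, a fraction at least $M^{-k}$ of the codewords of any code agree in their first $k$ symbols. Selecting the messages among these, and using only their last $n-k$ symbols as noise, again gives $C_{NFB}=0$.

\subsection{Example 2}

Let the noise come from an interferer whose codebook has at most $M^{nh}$ words and minimum Hamming distance at least $d_{\min}$, where $1/2\le h<1$. The state specifies the codebook and the distribution on it. For $d_{\min}\le3$ the compound sup-entropy rate is $h$, since there are codes of distance three with rate tending to one. Then
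\begin{align}
C_{NFB}=\begin{cases}0,&d_{\min}=2,\\ 1-h,&d_{\min}=3.\end{cases}
\end{align}

For $d_{\min}=2$, repeat Example 1 with $L=1$ and $k=0$. Select the messages among those whose codewords have the most frequent symbol sum, which costs at most a factor $M$. Distinct words with equal sums are at distance at least two, so the resulting noise is admissible.

For $d_{\min}=3$, the $n$ unit vectors form a code with no errors, because two of them differ in only two positions. This code carries just $\log n$ symbols, but Theorem \ref{thm.main} turns it into the full rate $1-h$. A short header that is decoded on its own could not do this. For any prescribed $o(n)$ positions, some admissible noise is uniform on them: take uniform symbols there and repeat each twice elsewhere.

\subsection{Example 3}

Let every state be a stationary noise process, not necessarily ergodic, and let $\sS$ be arbitrary. Then $C_{NFB}=C_{FB}=1-h$, so \eqref{eq.claim} holds with no exception.

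To see this, let $h<1$ and fix $m$ and $\epsilon$. By Remark \ref{rem.seed} and Lemma \ref{lemma.basic}(ii), there are $M^k$ codes of some length $n_1$, with a common set of at least $m$ messages, whose mean error is at most $\epsilon$ in every state. Send the same message with each of these codes in consecutive blocks. By stationarity all blocks have the same noise law, so the expected fraction of wrongly decoded blocks is at most $\epsilon$. A majority vote then fails with probability at most $2\epsilon$. This works for every $n\ge M^kn_1$. Since $m$ and $\epsilon$ are arbitrary, Theorem \ref{thm.main} applies.

\section{Conclusion}

For compound additive noise over a finite field, with Rx CSI, deterministic codes and average error, the capacity without feedback is either zero or the full feedback capacity. The second alternative holds as soon as a growing number of messages can be sent reliably. Feedback can therefore help only a channel of zero capacity. This can happen only when the noise entropy rate is at least half of its maximum, and then any growing number of fed-back symbols gives the whole gain.

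The proof uses the vector space structure of the alphabet, and addition modulo a composite number remains open. We have also not settled whether the dichotomy extends to privately randomized encoders, or to list sizes $L\ge2$ at or above the threshold of Theorem \ref{thm.list}.

\section{Appendix}

\subsection{Proof of Lemma \ref{lemma.sub}}

Identify $G$ with the polynomials over $\FF_q$ of degree less than $d$. Let $\omega$ generate the multiplicative group of $\FF_q$, let $\nu=d-r$, and put
\begin{align}
\pi_j(f)=\big(f(\omega^{rj}),f(\omega^{rj+1}),\dots,f(\omega^{rj+\nu-1})\big),\qquad V_j=\ker\pi_j .
\end{align}
Each $V_j$ has dimension $r$ over $\FF_q$.

(i) For $1\le i\le q-1$, let $\phi_i(X)=\prod_{l=0}^{d-2}(X-\omega^{i+l})$. By the Gaussian binomial theorem, the coefficient of $X^{d-1-l}$ in $\phi_i$ is $c_l\omega^{il}$, where
\begin{align*}
c_l=(-1)^l\omega^{l(l-1)/2}\prod_{\mu=1}^{l}\frac{1-\omega^{d-\mu}}{1-\omega^{\mu}}\ne0,\qquad0\le l\le d-1 .
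\end{align*}
By the Vandermonde determinant, any $d$ of the $\phi_i$ are linearly independent. The $r$ polynomials $\phi_i$ with $r(j-1)<i\le rj$ lie in $V_j$, so they form a basis of it. This proves (i). It also shows that any $t$ of the subspaces span $G$, since $tr\ge d$.

(ii) Put $\gamma=(\alpha/(2d^3))^d$. We first prove the following claim by the method of \cite{GR}\cite{GUV}.

\textit{Claim.} If $\Gamma_j\subset\FF_q^\nu$ and $|\Gamma_j|\le\gamma q^\nu$ for all $j$, then fewer than $q^\nu$ polynomials $f\in G$ have $\pi_j(f)\in\Gamma_j$ for at least $\alpha K$ indices $j$.

Let $A=\lfloor\alpha K/d^2\rfloor$, so that $\alpha q/(2d^3)\le A<q-1$. Then $A^{\nu+1}\ge\gamma q^{\nu+1}>\sum_j|\Gamma_j|$. Hence there is a nonzero polynomial $\Psi(X,Y_0,\dots,Y_{\nu-1})$, of degree less than $A$ in each variable, that vanishes on all the sets $\{\omega^{rj}\}\times\Gamma_j$. For $f$ as in the claim, the polynomial
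\begin{align*}
\Psi\big(X,f(X),f(\omega X),\dots,f(\omega^{\nu-1}X)\big)
\end{align*}
has degree less than $Ad^2\le\alpha K$ and at least $\alpha K$ roots. So it is zero.

The polynomial $X^{q-1}-\omega$ is irreducible, because each of its roots $x$ has the $q-1$ distinct conjugates $x^{q^i}=\omega^ix$. In the field $\FF_q[X]/(X^{q-1}-\omega)$ we have $f(\omega^iX)=f^{q^i}$. Thus $f$ is a root of
\begin{align*}
\Psi(X,Y,Y^q,\dots,Y^{q^{\nu-1}}),
\end{align*}
viewed as a polynomial in $Y$ over this field. Since $A<q-1$, this polynomial is nonzero and has degree less than $q^\nu$. Distinct $f\in G$ are distinct field elements, and the claim follows.

Now let $F=\lceil4/(\gamma\alpha)\rceil$, and let $Z$ be small and non-empty, so that $|Z|\le q^\nu$. Let $\Gamma_j$ be the set of values that $\pi_j$ takes more than $F$ times on $Z$. Then $|\Gamma_j|\le|Z|/F$. Let $Z^*$ be the set of $z\in Z$ with $\pi_j(z)\in\Gamma_j$ for at least $\alpha K$ indices $j$. Put
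\begin{align*}
\kappa=\lfloor\gamma Fq^\nu/|Z|\rfloor\ge\gamma Fq^\nu/(2|Z|).
\end{align*}
For any $g_1,\dots,g_\kappa\in G$, the claim applies to the sets $\bigcup_i(\Gamma_j+\pi_j(g_i))$ and gives $|\bigcup_i(Z^*+g_i)|<q^\nu$. For independent uniform $g_i$, the mean size of this union is
\begin{align*}
N\big(1-(1-|Z^*|/N)^\kappa\big)\ge\tfrac12\min\{N,\kappa|Z^*|\}.
\end{align*}
Since $N\ge2q^\nu$, we get $\kappa|Z^*|<2q^\nu$, and so $|Z^*|\le4|Z|/(\gamma F)\le\alpha|Z|$. The number of pairs in (ii) is therefore at most $K|Z^*|+\alpha K|Z|\le2\alpha K|Z|$.

(iii) Fix $t$ indices, say $1,\dots,t$, and let $U=U_1\cap\dots\cap U_t$. Since $V_1,\dots,V_t$ span $G$, there are subspaces $V'_i\subset V_i$ with $G=V'_1\oplus\dots\oplus V'_t$. The projection of $U$ that forgets the $i$-th summand has at most $\Delta/|V'_i|$ points, because $U_i$ is a union of cosets of $V'_i$. The Loomis--Whitney inequality \cite{LW} states that $|U|^{t-1}$ is at most the product of the sizes of these $t$ projections. Hence $|U|^{t-1}\le\Delta^t/N$, and
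\begin{align*}
|U|\le\Delta(\Delta/N)^{1/(t-1)}\le\Delta N^{-\delta/t}\le\Delta q^{-(t+7)} .
\end{align*}
Summing over the at most $K^t$ choices of indices proves (iii). \qed

\subsection{Proof of Lemma \ref{lemma.tag}}

Include each $v\in V_j$ in $T_{jb}$ with probability $\rho$, independently for all $(j,b,v)$. We use the bounded differences inequality \cite{McD}: if a function of $I$ independent variables changes by at most $c$ when one variable is changed, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(Ic^2))$.

Fix $j$. For $(b,g)\in B\times V_j$, let $\varphi_{bg}$ be the function on $V_j$ equal to the indicator of $g+T_{jb}$ minus $\rho$. Consider a list of at most four pairs $(b_i,g_i)$ in which some pair occurs exactly once. For fixed $v$, distinct pairs give independent variables $\varphi_{bg}(v)$ of mean zero. So the sum $\sum_v\prod_i\varphi_{b_ig_i}(v)$ has mean zero. It depends on at most $4Q$ variables, each of which changes it by at most $8$. Hence
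\begin{align}
\label{eq.corr}
\Big|\sum_{v\in V_j}\prod_i\varphi_{b_ig_i}(v)\Big|\le Q^{2/3}
\end{align}
except with probability $2\exp(-Q^{1/3}/128)$. There are only $\exp(O(n))$ choices of $j$ and of the list. So \eqref{eq.corr} holds for all of them with probability tending to one.

Property (i) follows from \eqref{eq.corr} for lists of one and two pairs. If $g$ and $g'$ lie in different cosets of $V_j$, the intersection in (i) is empty.

For (ii), translate $\lambda$ into $V_j$. Suppose that $\mu\ge1$ pairs satisfy \eqref{eq.aligned}, and let $\Phi$ be the sum of their functions $\varphi_{bg}$. The average of $\Phi$ on $\lambda$ exceeds $\mu\rho$. In the expansion of $\Phi^4$, all but at most $3\mu^2$ terms are covered by \eqref{eq.corr}. By convexity,
\begin{align*}
\mu^4\rho^4|\lambda|\le\sum_{v\in V_j}\Phi(v)^4\le3\mu^2Q+\mu^4Q^{2/3}.
\end{align*}
Since $|\lambda|\ge q^{r-3}$ and $r\ge10$, we have $Q^{2/3}\le\rho^4|\lambda|/2$. Thus $\mu^2\le6Q/(\rho^4|\lambda|)$, which gives (ii).

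For (iii), fix $j,j'$, the points and the labels, and condition on the sets $T_{j'b}$, $b\in B$. The $u^2$ events $v_{il}\in T_{jb_i}$ are independent and have probability $\rho$. So the inequality fails with probability at most $\exp(-2\rho^4u^2)=\exp(-2\rho^4n^4)$. There are at most $K^2N^{4u}=\exp(O(n^3))$ choices, and the union bound completes the proof. \qed

\subsection{Proof of Lemma \ref{lemma.coll}}

Call a fiber \textit{rich} if it has at least $\tau$ points. Let $S$ be small. The cosets of $V_j$ that contain rich fibers of $S$ cover at most $|S|K^3\le N^{1-\delta}$ points. By Lemma \ref{lemma.sub}(iii), at most $|S|/K^4$ points lie in rich fibers for $t$ or more indices $j$. Hence, for $S'\subset S$,
\begin{align}
\label{eq.rich}
\sum_{z\in S'}\#\{j:|S\cap(z+V_j)|\ge\tau\}\le t|S'|+|S|/K^3 .
\end{align}
A fiber with at least $\rho^8Q$ points is rich. By Lemma \ref{lemma.tag}(ii), it contributes at most $3\rho^{-6}$ triples to $\Lambda(S,z)$ for each of its points $z$. This proves \eqref{eq.Lambda}.

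(i) Apply Lemma \ref{lemma.sub}(iii) with $U_j=Z+V_j$ and $\Delta=|Z|Q\le\Omega$. By \eqref{eq.reg}, a point has at most $F$ regular representations for each $j$.

(ii) There are $\Omega/Q$ choices of $(j,b,z)$. For each, at most $F$ regular pairs $(b',z')$ have $z'\in z+V_j$. In a collision $(b',z')\ne(b,z)$, and the common point lies in $(z+T_{jb})\cap(z'+T_{jb'})$. Lemma \ref{lemma.tag}(i) gives the bound.

(iii) There are at most $2\rho\Omega$ tagged representations. Let $N_0$ be the number of ordered pairs of regular representations of a common point. Let $N_1$ count those pairs whose second member is tagged. By (i), crowded points contribute at most $F^2\Omega/K^5$ to each number. Therefore
\begin{align}
\label{eq.N01}
N_0\le2tF\Omega,\qquad N_1\le3tF\rho\,\Omega .
\end{align}

Consider a collision with $j\ne j'$. Since $z+v=z'+v'$, we can define
\begin{align}
g=z-v'=z'-v,\qquad\lambda=Z_{jb}\cap(g+V_{j'}),\qquad\lambda'=Z_{j'b'}\cap(g+V_j).
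\end{align}
Then $z\in\lambda$ and $z'\in\lambda'$. The collision is matched exactly when both fibers have at least $\rho^8Q$ points, $\lambda$ is aligned with $g+T_{j'b'}$, and $\lambda'$ is aligned with $g+T_{jb}$. An unmatched collision thus falls into one of three cases. Exchanging the two representations exchanges $\lambda$ and $\lambda'$, so in each case we count one alternative and double the result.

\textit{Case 1: one of the fibers, say $\lambda$, is not rich.} Fix $j\ne j'$ and a coset $\Pi$ of $V_j+V_{j'}$. Put
\begin{align*}
\sP&=\{(z,b):z\in Z^\circ_{jb}\cap\Pi,\ |Z_{jb}\cap(z+V_{j'})|<\tau\},\\
\sP'&=\{(z',b'):z'\in Z^\circ_{j'b'}\cap\Pi\}.
\end{align*}
By Lemma \ref{lemma.sub}(i), each element of $\sP\times\sP'$ determines unique $v\in V_j$ and $v'\in V_{j'}$ with $z+v=z'+v'$. Let $I_1$ count the elements with $v'\in T_{j'b'}$, and let $I_2$ count those that also have $v\in T_{jb}$. We need the sum of $I_2$ over all $(j,j',\Pi)$. The corresponding sums of $|\sP||\sP'|$ and $I_1$ are at most $N_0$ and $N_1$.

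The sums of $|\sP|$ and of $|\sP'|$ are each at most $K\Omega/Q$. So the terms with $\min\{|\sP|,|\sP'|\}<Q/K^2$ contribute at most $2\Omega/K$.

For any other term, draw $u=n^2$ elements $(z_i,b_i)$ from $\sP$ and $u$ elements $(z'_l,b'_l)$ from $\sP'$, all independently and uniformly. We bound the probability that $(b_i,v_{il})=(b_{i'},v_{i'l'})$ for given $(i,l)\ne(i',l')$.
\begin{itemize}
\item If $l\ne l'$, then $z'_{l'}$ must lie in $z_{i'}+v_{il}+V_{j'}$, a coset determined by the other samples. By \eqref{eq.reg}, this has probability at most $F/|\sP'|\le1/K$.
\item If $l=l'$, then $b_{i'}=b_i$ and $z_{i'}\in z_i+V_{j'}$. By the definition of $\sP$, this has probability at most $\tau/|\sP|\le1/K$.
\end{itemize}
Hence the $u^2$ pairs are distinct except with probability $u^4/K\le\rho^2$. Taking expectations in Lemma \ref{lemma.tag}(iii), and using the trivial bound $u^2$ when they are not distinct, gives
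\begin{align}
I_2\le\rho I_1+2\rho^2|\sP||\sP'| .
\end{align}
By \eqref{eq.N01}, Case 1 contains at most
\begin{align*}
2(\rho N_1+2\rho^2N_0+2\Omega/K)\le16tF\rho^2\Omega
\end{align*}
collisions.

\textit{Case 2: both fibers are rich and one of them, say $\lambda'$, is not aligned.} First set aside the regular triples $(j,b,z)$ for which $z+V_j$ contains more than $\tau/2$ crowded points. Crowded points have at most $F\Omega/K^6$ regular representations in total, so there are at most $2F\Omega/(K^3Q)$ such triples. Each occurs in the first member of at most $QKF$ collisions. This accounts for at most $2F^2\Omega/K^2$ collisions.

Group the remaining collisions by $(j,b,z,j',b',v')$. These data determine $g$ and $\lambda'$. Each $z'\in\lambda'$, regular or not, gives $v=z'-g$. It thus gives a regular representation $(j,b,z,v)$ and a tagged representation $(j',b',z',v')$ of the point $z+v$. Distinct $z'$ give distinct points of $z+V_j$. Since $|\lambda'|\ge\tau$, at least $|\lambda'|/2$ of these points are not crowded. On the other hand, a collision needs $z'\in g+T_{jb}$, so the group contains at most $2\rho|\lambda'|$ collisions.

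The number of remaining collisions is therefore at most $4\rho$ times the number of pairs formed by a regular and a tagged representation of the same uncrowded point. By (i), there are at most $tF\cdot2\rho\Omega$ such pairs. So Case 2 contains at most
\begin{align*}
2(8tF\rho^2\Omega+2F^2\Omega/K^2)\le18tF\rho^2\Omega
\end{align*}
collisions.

\textit{Case 3: both fibers are rich and aligned, and the smaller one, say $\lambda'$, has fewer than $\rho^8Q$ points.} Then
\begin{align*}
|\lambda'|\le\min\{|\lambda|,\rho^8Q\}\le\rho^4\sqrt{Q|\lambda|}.
\end{align*}
Fix $(j,b,j',\lambda)$. By Lemma \ref{lemma.tag}(ii), there are at most $3\rho^{-2}\sqrt{Q/|\lambda|}$ choices of $(b',g)$. Each determines $\lambda'$ and gives at most $|\lambda||\lambda'|$ collisions. So $(j,b,j',\lambda)$ accounts for at most $3\rho^2Q|\lambda|$ collisions. By \eqref{eq.rich}, the sizes of the rich fibers of $Z_{jb}$, over all $j'$, add up to at most $(t+1)|Z_{jb}|$. So Case 3 contains at most $6(t+1)\rho^2\Omega\le9tF\rho^2\Omega$ collisions.

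By (ii), at most $tF\rho^2\Omega$ collisions have $j=j'$. Adding the four bounds gives $44tF\rho^2\Omega$, which proves (iii). \qed

\end{document}
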